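\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathrm{I}}

\begin{document}
\title{Kohonen neural networks with multimodal data:\\ exact conditions for almost everywhere convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the a.e.\ convergence of the Kohonen algorithm with a non increasing learning parameter such that $\sum\eta(n)=\infty$. For an ordered one dimensional network we need neither a unique attracting point nor log-concave data. If $\eta(n)\log n\to0$, the weights approach the set of equilibria for every continuous positive density with light tails. For analytic densities, such as finite gaussian mixtures, they converge a.e.\ if and only if $\eta(n)\log n\to0$. For Lipschitz densities they converge if $\sum\eta(n)^2<\infty$, and for a certain $C^\infty$ density this condition is necessary. The condition $\eta(n)\log n\to0$ is necessary in every dimension, which corrects a theorem of Bianchi, Calogero and Tirozzi.
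\end{abstract}

\section{Introduction}

The Kohonen algorithm \cite{Ko} divides a data set into clusters, each represented by the weight of a neuron. The weights are modified every time an input is presented, by an amount proportional to a learning parameter $\eta(n)$. A single run defines a classification only if its weights settle down, so the relevant notion is almost everywhere (a.e.) convergence.

Bianchi, Calogero and Tirozzi \cite{BCT}, motivated by gene expression data, asked how slowly $\eta(n)$ may decay. Their main theorem states that $\sum\eta(n)=\infty$ and $\eta(n)\to0$ give a.e.\ convergence, provided the mean displacement always points towards one configuration. They use it in dimension one and leave two questions open: to find a necessary condition on $\eta(n)$, and to justify the convergence observed for gaussian data. Their hypothesis forces the equilibrium to be unique. The standard alternative, the theorem of Bena\"im, Fort and Pag\`es \cite{BFP}, requires a log-concave density. Such a density is unimodal, whereas data worth clustering usually have several modes.

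In this paper we remove both hypotheses for the ordered one dimensional network. The equilibria may be numerous and degenerate, the data may be unbounded, and no genericity assumption is made. We also find the exact conditions on the learning parameter. The condition is $\eta(n)\log n\to0$ for each analytic density, and $\sum\eta(n)^2<\infty$ for the class of Lipschitz, or $C^\infty$, densities. In particular $\eta(n)\to0$ alone is not enough, and the theorem of \cite{BCT} has to be corrected.

Section 2 contains the algorithm, the earlier results, our theorems and their proofs. Section 3 constructs the smooth density for which square summability is necessary. Section 4 treats gaussian data and Section 5 concludes.

\section{The Kohonen network}

\subsection{An informal description}

The neurons form a chain. Each input attracts the nearest weight and, to an equal or smaller degree, the weights of the neighbors of the winner. With scalar data, weights which are in increasing order remain so. Their mean motion is in general not a gradient flow \cite{EOS}, so no energy is at hand to rule out oscillations.

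We use a comparison principle instead: if two networks receive the same inputs and one lies to the right of the other, it stays to the right. We show that a persistent oscillation amplifies any small gap between the two. We then create a gap by changing a few late inputs. The change is too slight to affect the limit behavior, but the amplified gap does affect it. Hence persistent oscillations have probability zero.

\subsection{Precise formulation}

The inputs $\xi(1),\xi(2),\dots$ are independent copies of a random vector $\xi\in\R^M$. The weights $\omega_1,\dots,\omega_N\in\R^M$ start from given values and follow the rule
\begin{equation}\label{alg}
\omega_i(n+1)=\omega_i(n)+\eta(n)\,\Gamma(|i-v|)\,\bigl(\xi(n+1)-\omega_i(n)\bigr),
\end{equation}
where the winner $v$ is the first index minimizing $|\xi(n+1)-\omega_v(n)|$. The neighborhood function $\Gamma$ is non negative and non increasing, with $\Gamma(0)=1$. As in \cite{BCT} we assume throughout that
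\begin{equation}\label{gain}
1>\eta(0)\ge\eta(1)\ge\dots>0,\qquad\sum_n\eta(n)=\infty .
\end{equation}
We write (\ref{alg}) as $\omega(n+1)=\omega(n)+\eta(n)H(\omega(n),\xi(n+1))$ and put
\[
F(y)=\E H(y,\xi),\qquad U(n)=H(\omega(n),\xi(n+1))-F(\omega(n)),\qquad t_n=\sum_{k<n}\eta(k).
\]
The $\sigma$-algebra generated by the first $n$ inputs is $\mathcal F_n$. For $M=1$ we use two hypotheses.
\begin{enumerate}
\item[(H1)] $N\ge2s+2$, where $s$ is the largest integer with $\Gamma(s)=1$.
\item[(H2)] $\xi$ has a density $f$ which is continuous and positive on an interval $J=(a,b)$, $-\infty\le a<b\le\infty$, and zero outside. There are $\kappa,C_0>0$ such that, for both signs and all $t\ge0$,
\begin{equation}\label{tail}
\E\bigl[e^{\kappa(\pm\xi-t)}\ind_{\{\pm\xi>t\}}\bigr]\le C_0\,\Pp(\pm\xi>t).
\end{equation}
\end{enumerate}
Hypothesis (H1) is the one of \cite{BFP}. For the winner-take-all rule and for gaussian neighborhoods it only says $N\ge2$. Condition (\ref{tail}) is automatic when $J$ is bounded.

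The set of ordered configurations is $\Or=\{y:a<y_1<\dots<y_N<b\}$. The cell of the neuron $v$ has endpoints $\mu_{v-1},\mu_v$, where $\mu_j=(y_j+y_{j+1})/2$ for $0<j<N$, $\mu_0=a$ and $\mu_N=b$. Thus
\begin{equation}\label{F}
F_i(y)=\sum_{v=1}^N\Gamma(|i-v|)\int_{\mu_{v-1}}^{\mu_v}(x-y_i)f(x)\,dx .
\end{equation}
We use the same cells to define $H$ and $F$ on the closure $\overline\Or\subset\R^N$. Then $F$ is continuous on $\overline\Or$.

\subsection{The theorems of convergence}

Convergence after ordering was proved by Cottrell and Fort \cite{CF} for uniform data. Sadeghi \cite{Sa} recognized that the equation $\dot y=F(y)$ is cooperative and treated non uniform data by means of an asymptotically stable equilibrium. Bena\"im, Fort and Pag\`es \cite{BFP} proved uniqueness of the equilibrium and a.e.\ convergence for bounded data, under a log-concavity assumption and $\sum\eta(n)^2<\infty$. These results are surveyed in \cite{CFP}. The theorem of \cite{BCT}, which follows Feng and Tirozzi \cite{FT}, assumes instead that $g(y)=(y-\tilde\omega)\cdot F(y)$ is negative except at one point $\tilde\omega$.

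For general cooperative algorithms with many equilibria, the closest results are those of Bena\"im \cite{B00}, for $C^2$ fields, and of Bena\"im and Faure \cite{BF}. The latter show, for steps $1/n$ and non degenerate noise, that the limit set is an ordered arc of equilibria, reduced to a point for analytic fields. The theorem of Raimond and Tarr\`es \cite{RT} on the avoidance of repelling sets requires square summable steps and a field of class $C^{1+\nu}$, $\nu>1/2$. Here the field is only $C^1$, the steps need not belong to any $\ell^p$, and we also have to control the motion along an arc.

\begin{Definition}\leavevmode
\begin{enumerate}
\item On $\R^N$, $\|\cdot\|$ is the maximum norm, $\one=(1,\dots,1)$ and $\theta(y)=\sum_iy_i$. Inequalities between vectors or matrices are entrywise, and $\gg$ means that all of them are strict.
\item $\Eq=\{y\in\Or:F(y)=0\}$ is the set of equilibria. For $e\in\Eq$, $\lambda(e)$ is the largest real part of an eigenvalue of $DF(e)$.
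\item An \emph{increasing arc} is the image of a non degenerate compact interval under a $C^1$ map $\gamma$ with $\gamma'\gg0$.
\item $L$ is the set of limit points of the sequence $\omega(n)$.
\item An \emph{attractor} of a semiflow is a non empty compact invariant set which attracts one of its neighborhoods uniformly.
\end{enumerate}
\end{Definition}

Besides textbook facts we use one result, the limit set theorem of Bena\"im and Hirsch (\cite{BH}; \cite[Theorem 5.7 and Proposition 5.3]{B99}).

\begin{Theorem}\label{limitset}
Let $\Phi$ be a continuous semiflow on a metric space. Let $X$ be a continuous path with relatively compact range such that, for every $T$, $\sup_{0\le u\le T}\mathrm{dist}(X(t+u),\Phi_uX(t))\to0$ as $t\to\infty$. Then the limit set of $X$ is compact, connected and invariant, and the restriction of $\Phi$ to it has no proper attractor.
\end{Theorem}

Our main result is the following.

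\begin{Theorem}\label{main}
Let $M=1$ and $\omega(0)\in\Or$, and assume (H1) and (H2).
\begin{enumerate}
\item[(a)] Suppose that
\begin{equation}\label{log}
\lim_{n\to\infty}\eta(n)\log n=0 .
\end{equation}
Then a.e.\ the weights are bounded, $L$ is a single equilibrium or an increasing arc of equilibria, and $\lambda\le0$ on $L$.
\item[(b)] Suppose that $f$ is real analytic on $J$ or, more generally, that $\Eq$ contains no increasing arc. Then $\omega(n)$ converges with probability one if (\ref{log}) holds, and with probability zero otherwise.
\item[(c)] Suppose that $f$ is locally H\"older on $J$ with exponent $\beta\in[0,1]$, which is no restriction for $\beta=0$. If $\sum\eta(n)^{(3+\beta)/2}<\infty$, then $\omega(n)$ converges a.e.\ to an equilibrium.
\item[(d)] There are a network satisfying (H1) and a $C^\infty$ density satisfying (H2) for which, from every $\omega(0)\in\Or$, $\omega(n)$ converges with probability one if $\sum\eta(n)^2<\infty$, and with probability zero otherwise.
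\end{enumerate}
\end{Theorem}

The second theorem is more elementary. It gives the correct form of the result of \cite{BCT} in any dimension.

\begin{Theorem}\label{alldim}
Let $M$, $N$ and $\omega(0)$ be arbitrary.
\begin{enumerate}
\item[(a)] If the law of $\xi$ has infinite support and (\ref{log}) fails, then $\omega(n)$ converges with probability zero.
\item[(b)] Let $\xi$ be bounded and let (\ref{log}) hold. Suppose that the process takes its values in a set $\Theta$ with $\sup\{g(y):y\in\Theta,\ |y-\tilde\omega|\ge\epsilon\}<0$ for all $\epsilon>0$. Then $\omega(n)\to\tilde\omega$ a.e.
\end{enumerate}
\end{Theorem}

\begin{remark}
Take $N=1$, uniform data, $\tilde\omega=\E\xi$ and $\eta(n)=1/\log(n+3)$. Then $g(y)=-|y-\tilde\omega|^2$ and the hypotheses of \cite{BCT} hold, but the weight a.e.\ fails to converge.
\end{remark}

\begin{remark}
By the Markov property and the symmetry $i\mapsto N+1-i$, Theorem \ref{main} holds for arbitrary initial weights in $J$ on the event that they become strictly ordered, in either direction, at some time. For the winner-take-all rule distinct initial weights suffice, since they can be relabeled.
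\end{remark}

\subsection{Proofs}

The letters $c,C$ denote positive constants which may change from line to line.

\subsubsection{The noise, and the proof of Theorem \ref{alldim}}

Condition (\ref{log}) implies $\sum_ne^{-c/\eta(n)}<\infty$ for all $c>0$. The following consequence is classical; compare \cite[Proposition 4.4]{B99}.

\begin{Lemma}\label{noise}
Assume (\ref{log}). Let $\zeta_k$ be $\mathcal F_{k+1}$-measurable, with $\E(\zeta_k|\mathcal F_k)=0$ and $\E(e^{c|\zeta_k|}|\mathcal F_k)\le C$. Then for every $T$, a.e.,
\[
\lim_{n\to\infty}\ \max_{m\ge n,\ t_m-t_n\le T}\Bigl|\sum_{k=n}^{m-1}\eta(k)\zeta_k\Bigr|=0 .
\]
\end{Lemma}

\begin{proof}
For small $|u|$ we have $\E(e^{u\zeta_k}|\mathcal F_k)\le e^{Cu^2}$. Use the exponential supermartingales with parameters $\pm u/\eta(n)$ and the bound $\sum_{k=n}^{m-1}\eta(k)^2\le T\eta(n)$. The maximum exceeds $\epsilon$ with probability at most $2\exp((CTu^2-u\epsilon)/\eta(n))$. This is summable for small $u>0$.
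\end{proof}

\begin{proof}[Proof of Theorem \ref{alldim}]
(a) We use runs of logarithmic length, as in the Erd\H os--R\'enyi law. Let $\eta(n)\log n\ge c$ for $n$ in an infinite set $\mathcal N$. Take a ball with rational center $x_0$, rational radius $r$ and probability $p\in(0,1)$, and put $l=\lfloor\log n/(2\log(1/p))\rfloor$. For large $n$ the interval $[n/2,n]$ contains at least $n/(3l)$ disjoint strings of $l$ consecutive times. The probability that no string has all its inputs in the ball is at most $\exp(-\sqrt n/(3l))$. So a.e., for every such ball, a run of $l$ inputs in the ball occurs in $[n/2,n]$ for all large $n$.

Suppose that the weights converge. Choose the ball so that $x_0$ is farther than $3r$ from all their limits. In each step of a late run no distance $|\omega_i-x_0|$ increases, and that of the winner decreases by at least $r\eta(n)$. For $n\in\mathcal N$ the run lowers $\sum_i|\omega_i-x_0|$ by at least $rcl/\log n$. This does not tend to zero, which contradicts convergence.

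(b) The weights are bounded. The increments of $W(k)=|\omega(k)-\tilde\omega|^2$ are $2\eta(k)g(\omega(k))+\eta(k)\zeta_k+O(\eta(k)^2)$, with bounded martingale differences $\zeta_k$. If $W(k)\ge\epsilon^2$ for $n\le k<m$, Lemma \ref{noise} gives
\[
W(m)-W(n)\le-c\,(t_m-t_n)+o(1)(1+t_m-t_n)
\]
as $n\to\infty$, uniformly in $m$. Every such stretch is therefore finite, and $W$ increases along it by $o(1)$ at most. Hence $\limsup W\le\epsilon^2$.
\end{proof}

For the rest of Section 2 we assume the hypotheses of Theorem \ref{main} and (\ref{log}).

\subsubsection{Order and confinement}

Set $y_0=a$, $y_{N+1}=b$ and $H_0=H_{N+1}=F_0=F_{N+1}=0$. The properties of $F$ in the next lemma go back to \cite{Sa,BFP}.

\begin{Lemma}\label{order}\leavevmode
\begin{enumerate}
\item[(i)] For $y\in\Or$, $x\in J$ and $0\le i\le N$ we have $H_{i+1}(y,x)-H_i(y,x)\ge-(y_{i+1}-y_i)$. For $y\le z$ in $\Or$,
\begin{equation}\label{mono}
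H(z,x)-H(y,x)\ge-(z-y).
\end{equation}
\item[(ii)] $F$ is $C^1$ on $\Or$, and $DF+\mathrm{Id}$ is non negative and irreducible.
\item[(iii)] Let $y\in\overline\Or$. If $F_{i+1}(y)=F_i(y)$ for every $i\in\{0,\dots,N\}$ with $y_{i+1}=y_i$, then $y\in\Or$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Let $\alpha\le\alpha'$ and $u,u'\in[0,1]$. Suppose that $u'\ge u$ if $x>\alpha'$ and that $u'\le u$ if $x<\alpha$. Checking the three possible positions of $x$ gives
\[
u'(x-\alpha')-u(x-\alpha)\ge-(\alpha'-\alpha).
\]
The first claim follows for $0<i<N$, because $v\ge i+1$ if $x>y_{i+1}$ and $v\le i$ if $x<y_i$. For $i=0,N$ it follows from $a<x<b$. For (\ref{mono}), note that the winners satisfy $i\le v(z,x)\le v(y,x)$ if $x>z_i$, and $v(z,x)\le v(y,x)\le i$ if $x<y_i$.

For (ii) and (iii) we use a combinatorial fact. Let $I$ be an interval of at least $2s+2$ integers. Let $S\subset I$ be non empty and such that, for $i\in S$,
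\begin{equation}\label{comb}
i+s+1\in I\Rightarrow i+s,\ i+s+1\in S,\qquad i-s-1\in I\Rightarrow i-s-1\in S .
\end{equation}
Then $S=I$. Indeed $S$ is a union of residue classes modulo $s+1$. Each class has at least two elements in $I$, so with each class $S$ contains the preceding one.

(ii) From (\ref{F}),
\[
\frac{\partial F_i}{\partial y_j}=-\delta_{ij}\,\E\,\Gamma(|i-v|)+\frac{b_{i,j-1}+b_{i,j}}2,
\]
where $b_{i,0}=b_{i,N}=0$ and otherwise
\[
b_{i,j}=\bigl(\Gamma(|i-j|)-\Gamma(|i-j-1|)\bigr)(\mu_j-y_i)f(\mu_j).
\]
The first two factors are both non negative for $j\ge i$ and both non positive for $j<i$. So $b_{i,j}\ge0$, strictly when $0<j<N$ and $j\in\{i+s,i-s-1\}$. The set of indices reachable from a given one thus satisfies (\ref{comb}) with $I=\{1,\dots,N\}$.

(iii) Let $I=\{0,\dots,N\}$ and $S=\{i\in I:y_i=y_{i+1}\}$. For $i\in S$ the function $H_{i+1}(y,\cdot)-H_i(y,\cdot)$ is non negative on $J$. It is positive inside the cells $i+s+1$ and $i-s$, when these exist. Its mean is zero and $f>0$, so these cells have length zero. If the cell $v$ has length zero, then $v-1,v\in S$. Thus $S$ satisfies (\ref{comb}). Since $a<b$ we have $S\ne I$, so $S$ is empty.
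\end{proof}

By (i) the process stays in $\Or$. By (i) and the linear growth of $F$, the equation $\dot y=F(y)$ defines a semiflow $\Phi_t$ on $\Or$. Put $A_t(y)=D\Phi_t(y)$. The variational equation and (ii) give
\begin{equation}\label{At}
A_t(y)\ge e^{-t}\mathrm{Id},\qquad A_t(y)\gg0\quad(t>0),\qquad F(\Phi_ty)=A_t(y)F(y).
\end{equation}
Since $\Or$ is convex, $\Phi_t$ preserves the relation $\le$.

\begin{Lemma}\label{confine}
The set $\Eq$ is compact. Almost everywhere the weights are bounded and $L\subset\Or$.
\end{Lemma}

\begin{proof}
Take $R\ge\|\omega(0)\|$ with $C_0e^{-\kappa R}\le1$. Let $G_i$ be the set of $y\in\Or$ with $y_i\ge R$ and, if $i>1$, $y_{i-1}\le y_i-2R$. For $y\in G_i$ the inputs in $(y_i-R,y_i]$ are won by $i$. Hence $H_i(y,x)\le(x-y_i)\ind_{\{x>y_i-R\}}$. By (\ref{tail}) with $t=y_i-R$ and Jensen's inequality,
\begin{equation}\label{expo}
\E\,e^{uH_i(y,\xi)}\le1\qquad(y\in G_i,\ 0\le u\le\kappa).
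\end{equation}
As $H_i(y,\xi)$ is not constant, $F_i<0$ on $G_i$. By induction on $i$, every equilibrium has $y_i\le2iR$. The lower bound is symmetric. By Lemma \ref{order}(iii), $\Eq$ is also closed in $\R^N$.

Suppose that $m$ is the first time at which some $\omega_i$ exceeds $3iR$. Let $n<m$ be the last earlier time with $\omega_i(n)\le(3i-1)R$. Then $\omega(k)\in G_i$ for $n<k<m$, and $\omega_i(n+1)\le(3i-1)R+\eta(n)\xi(n+1)^+$. So
\[
\eta(n)\xi(n+1)^++\sum_{n<k<m}\eta(k)H_i(\omega(k),\xi(k+1))\ind_{\{\omega(k)\in G_i\}}>R .
\]
Fix $n,i$, multiply the left side by $\kappa/\eta(n)$ and exponentiate. By (\ref{expo}) we obtain a supermartingale in $m>n$ with mean at most $1+C_0$. The probability that some $\omega_i$ ever exceeds $3iR$ is thus at most $N(1+C_0)\sum_ne^{-\kappa R/\eta(n)}$, which tends to zero as $R\to\infty$. With the symmetric estimate this proves boundedness.

Let $X$ be the piecewise affine path with $X(t_n)=\omega(n)$. Apply Lemma \ref{noise} to the components of $U(k)\ind_{\{\|\omega(k)\|\le R\}}$ for all integers $R$. We get, a.e.\ and locally uniformly in $u\in\R$,
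\[
X(t+u)-X(t)-\int_0^uF(X(t+r))\,dr\to0 .
\]
By the Arzel\`a--Ascoli theorem, through each $y\in L$ there passes a solution $\R\to\overline\Or$ of $\dot y=F(y)$. If $y_{i+1}=y_i$, this gap has a minimum there along the solution, so $F_{i+1}(y)=F_i(y)$. Lemma \ref{order}(iii) gives $y\in\Or$.
\end{proof}

Fix a compact $Q\subset\Or$ and $T\ge1$. The field $F$ is Lipschitz on the convex hull of $\bigcup_{t\le T+1}\Phi_tQ$. Suppose that $t_m-t_n\le T+1$ and $\omega(k)\in Q$ for $n\le k<m$. The discrete Gronwall inequality gives
\begin{equation}\label{gron}
\|\omega(m)-\Phi_{t_m-t_n}\omega(n)\|\le\varepsilon(n),
\end{equation}
where, with $C=C(Q,T)$,
\[
\varepsilon(n)=C\max_{m\ge n,\ t_m-t_n\le T+1}\Bigl(\Bigl\|\sum_{k=n}^{m-1}\eta(k)U(k)\ind_{\{\omega(k)\in Q\}}\Bigr\|+\sum_{k=n}^{m-1}\eta(k)^2\Bigr).
\]
Lemma \ref{noise} and Doob's inequality give
\begin{equation}\label{eps}
\varepsilon(n)\to0\ \text{a.e.},\qquad\E\,\varepsilon(n)^2\le C\sigma(n)^2,\qquad\sigma(n)^2:=\min\Bigl(\eta(n),\sum_{k\ge n}\eta(k)^2\Bigr).
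\end{equation}
In particular Theorem \ref{limitset} applies a.e.\ to $X$, whose limit set is $L$.

\subsubsection{The possible limit sets}

The facts in this step are versions of results of Hirsch \cite{Hi}, Bena\"im \cite{B00} and Jiang \cite{Ji}. We prove them directly in the form we need. By the Perron--Frobenius theorem, $\lambda(e)$ is a simple eigenvalue of $DF(e)$, it is the only one with a positive eigenvector, and all the others have smaller real part.

\begin{Lemma}\label{arcs}\leavevmode
\begin{enumerate}
\item[(i)] If $\lambda(e)=0$, the equilibria near $e$ lie on a $C^1$ curve $\gamma$, parametrized by $\theta$, with $\gamma'\gg0$. At those which are not isolated in $\Eq$ we have $\lambda=0$.
\item[(ii)] Let $Z\subset\Eq$ be compact and connected, with more than one point, and let $\lambda\le0$ at some point of $Z$. Then $Z$ is an increasing arc and $\lambda=0$ on $Z$.
\item[(iii)] If $f$ is analytic on $J$, then $\Eq$ contains no increasing arc.
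\end{enumerate}
\end{Lemma}

\begin{proof}
(i) The matrix $DF(e)$ has rank $N-1$ and its kernel contains a positive vector. The implicit function theorem, applied to $N-1$ components of $F$ with independent gradients, gives $\gamma$. At a non isolated zero of $F\circ\gamma$ we have $DF\,\gamma'=0$, so $\lambda=0$.

(ii) Equilibria with $\lambda<0$ are isolated, and $Z$ has no isolated points. So $Z\cap\{\lambda=0\}$ is non empty. It is closed, and open in $Z$ by (i), hence equal to $Z$. Consider a local curve $\gamma$. If $\gamma(\theta_1),\gamma(\theta_2)\notin Z$, then $Z\cap\gamma([\theta_1,\theta_2])$ is open and closed in $Z$. If it equals $Z$, we are done. If this never happens, the complement of $Z$ in each local curve is connected. Then $Z$ is a compact connected one dimensional manifold, possibly with boundary, on which $\theta$ is a local coordinate. It is not a circle, since $\theta$ has no interior extremum. So it is an increasing arc.

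(iii) Let $\Eq'$ be the compact set of non isolated equilibria with $\lambda=0$. It contains every increasing arc of equilibria. Near $e\in\Eq'$ both $F$ and $\gamma$ are analytic, so $F\circ\gamma$ vanishes identically. Thus $\Eq'$ contains points with $\theta>\theta(e)$. Since $\theta$ has no maximum on $\Eq'$, this set is empty.
\end{proof}

We call $L$ \emph{expanding} if there is an integer $T\ge1$ such that $A_t(y)\one\gg3\cdot\one$ for all $y\in L$ and $t\in[T,T+1]$.

\begin{Proposition}\label{dicho}
Let $L\subset\Or$ have the properties in Theorem \ref{limitset}. If $L$ is not expanding, it is an equilibrium or an increasing arc of equilibria, and $\lambda\le0$ on $L$.
\end{Proposition}

\begin{proof}
\emph{No $p\in L$ has $F(p)\gg0$ or $F(p)\ll0$.} Suppose that $F(p)\gg0$. By (\ref{At}), $\Phi_tp\gg p$ for $t>0$. The set $V=\{y\in L:y\gg p\}$ is non empty and open in $L$, and $\Phi_t\overline V\subset V$ for all $t>0$. Then $\bigcap_t\Phi_t\overline V$ is an attractor in $L$ which misses $p$, a contradiction. The other sign is symmetric.

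\emph{A bound on the velocity.} On $L$ the entries of $A_1$ lie between two positive constants. Let $K_0$ be their ratio. For $y\in L$ and integer $k\ge0$ put
\[
w(k)=A_k(y)\one,\qquad r_i(k)=F_i(\Phi_ky)/w_i(k).
\]
Any two components of $w(k)$ have ratio at most $K_0$. By (\ref{At}), $r(k+1)=P_kr(k)$, where $P_k$ is the stochastic matrix with entries $A_1(\Phi_ky)_{ij}w_j(k)/w_i(k+1)\ge1/(NK_0^2)$. So $\max_ir_i-\min_ir_i$ contracts at each step by a fixed factor $q<1$. By the first paragraph $\min_ir_i\le0\le\max_ir_i$. Therefore
\begin{equation}\label{vel}
\|F(\Phi_ky)\|\le2q^k\,\|A_k(y)\one\|\,\|F(y)\|\qquad(y\in L).
\end{equation}

\emph{$L$ contains an equilibrium with $\lambda\le0$.} Suppose that each $y\in L$ has an integer $k\ge1$ with $A_k(y)\one\gg2\cdot\one$. By compactness we may take $k\le k_0$. The chain rule then gives $A_t(y)\one\ge e^{-k_0}2^{t/k_0-1}\one$, and $L$ is expanding. So some $y\in L$ has no such $k$, and $\|A_k(y)\one\|\le2K_0$ for all $k$. By (\ref{vel}) its orbit has finite length and converges to some $e\in\Eq\cap L$. If $\lambda(e)>0$ and $w$ is the positive eigenvector, then $A_1(z)w\ge\exp(\lambda(e)/2)\,w$ for $z$ near $e$. This would make $A_k(y)$ unbounded. Hence $\lambda(e)\le0$.

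\emph{Conclusion.} Let $Z$ be the connected component of $e$ in $\Eq\cap L$. By Lemma \ref{arcs}(ii) it has the required form, and we show that $L=Z$. For $z\in Z$ the positive eigenvector $w$ of $DF(z)$ satisfies $A_k(z)w\le w$, and its components have ratios at most $K_0$. So $\|A_k(z)\one\|\le K_0$. Fix $k$ with $2q^kK_0<1/2$. By (\ref{vel}), $\|F(\Phi_ky)\|\le\frac12\|F(y)\|$ on a neighborhood $V$ of $Z$ in $L$.

Since $Z$ is a component of the compact set $\Eq\cap L$, there is a set $Z'$, open and closed in $\Eq\cap L$, with $Z\subset Z'\subset V$. On $L$ we have $\|\Phi_ty-y\|\le C\|F(y)\|$ for $t\le k$. By induction, an orbit of $L$ starting close enough to $Z'$ stays in $V$, has $\|F(\Phi_{jk}y)\|\le2^{-j}\|F(y)\|$, and moves by at most $2C\|F(y)\|$. It converges at a uniform rate to a point of $\Eq\cap L$ close to $Z'$, hence in $Z'$. So $Z'$ is an attractor in $L$, and $L=Z'\subset\Eq$. Since $L$ is connected, $L=Z$.
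\end{proof}

\subsubsection{Exclusion of expanding limit sets}

This is the central step. The idea of amplifying a displacement of the size of the noise comes from Pemantle \cite{Pe} and from \cite{BF}, where the distance from an invariant manifold is followed. We follow instead the gap between two coupled networks. This requires no manifold and no central limit theorem. First we select time windows in which the gap can be created, however irregular $\eta(n)$ may be.

\begin{Lemma}\label{window}
There are a constant $B$ and a sequence of pairs $n<n'$, with $n\to\infty$ and $l=n'-n\to\infty$, such that
\[
t_{n'}-t_n\le B,\qquad\sigma(n')\le B\,\eta(n')\sqrt l .
\]
\end{Lemma}

\begin{proof}
Put $\hat n=n+\lceil1/\eta(n)\rceil$. If $\eta(\hat n)\ge\eta(n)/2$ for infinitely many $n$, take these $n$ and $n'=\hat n$. Then $t_{n'}-t_n\le2$ and $\sigma(n')^2\le\eta(n')\le2l\eta(n')^2$.

Otherwise define $n_{j+1}=\hat n_j$, starting from a large $n_0$. The numbers $1/\eta(n_j)$ at least double at each step, so $n_{j+1}\le n_0+4/\eta(n_j)$. Hence $k\eta(k)\le n_0+4$ for $n_j\le k\le n_{j+1}$, and $k\eta(k)$ is bounded. There are then infinitely many $n'$ with $k\eta(k)\le2n'\eta(n')$ for all $k\ge n'$. Take $n=\lfloor n'/2\rfloor$. Then $t_{n'}-t_n\le(n+1)\eta(n)$ is bounded, and $\sigma(n')^2\le8n'\eta(n')^2\le16\,l\eta(n')^2$.
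\end{proof}

\begin{Proposition}\label{noexp}
The probability that $L$ is expanding is zero.
\end{Proposition}

\begin{proof}
If $L$ is expanding, it lies in the interior of a finite union $Q\subset\Or$ of closed rational boxes such that, for some integer $T\ge1$ and rational $r>0$,
\begin{equation}\label{expand}
y+u\one\in\Or,\qquad\Phi_t(y+u\one)\ge\Phi_ty+3u\one
\end{equation}
whenever $y\in Q$, $0\le u\le r$ and $T\le t\le T+1$. Fix such $Q,T,r$ and put $r'=re^{-2(T+1)}$. For integers $n_*$ and $z$, let $\mathcal A$ be the set of input sequences for which
\[
\omega(k)\in Q\ \text{ for all }k\ge n_*,\qquad zr'\le\limsup_k\omega_1(k)<(z+1)r' .
\]
There are countably many such sets, so it suffices to show that each has probability zero.

Choose $\rho,f_0>0$ such that, for all $y\in Q$ and all $i$, the interval $[y_i-\rho,y_i+\rho]$ lies inside the cell $i$ of $y$ and $f\ge f_0$ on it. Fix $K>0$, take a window $(n,n')$ from Lemma \ref{window}, and put $\delta=K/\sqrt l$. We may assume $n\ge n_*$, $\delta<1$ and $\eta(n)\le1/2$. Below, $o(1)$ refers to the sequence of windows with $K$ fixed, and $c,C$ depend neither on $K$ nor on the window.

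\emph{1. A second input sequence.} Suppose that $n\le k<n'$, $\omega(k)\in Q$ and $\xi(k+1)\in[\omega_i(k)-\rho,\omega_i(k))$ for some $i$. Using independent randomness, with probability $\delta f_0/f(\xi(k+1))$ we set $\xi'(k+1)=\xi(k+1)+\rho$, and call this a \emph{shift of type $i$}. In all other cases $\xi'(k+1)=\xi(k+1)$. Denote the two sequences by $\Xi$ and $\Xi'$. Let $\omega'$ be the network driven by $\Xi'$ from $\omega(0)$.

Given the joint past, the density of $\xi'(k+1)$ differs from $f$ by at most $\delta f$, and equals $f$ outside the window. The same is then true given the past of $\Xi'$ alone. So the law of $\Xi'$ has a density with respect to that of $\Xi$, with second moment at most $(1+\delta^2)^l\le e^{K^2}$. For every measurable set $\mathcal G$ we obtain
\begin{equation}\label{contig}
\Pp(\Xi'\in\mathcal G)\le e^{K^2/2}\,\Pp(\Xi\in\mathcal G)^{1/2}.
\end{equation}
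There are sets $\mathcal A_n$, depending on the first $n$ inputs, with $\Pp(\Xi\in\mathcal A\triangle\mathcal A_n)\to0$. The first $n$ terms of $\Xi$ and $\Xi'$ agree. Hence (\ref{contig}) gives
\begin{equation}\label{both}
\Pp(\Xi\in\mathcal A,\ \Xi'\in\mathcal A)=\Pp(\Xi\in\mathcal A)-o(1).
\end{equation}

\emph{2. Creation of a gap.} Put $\Delta(k)=\omega'(k)-\omega(k)$. A shift does not change the winner for $\omega(k)$. So the vector $H(\omega(k),\xi'(k+1))-H(\omega(k),\xi(k+1))$ is non negative, and its component $i$ equals $\rho$ at a shift of type $i$. By (\ref{mono}) and induction, $\Delta(k)\ge0$ and
\begin{equation}\label{gap}
\Delta_i(k+1)\ge(1-\eta(k))\Delta_i(k)+\rho\,\eta(k)\,\ind_{\{\text{shift of type $i$ at step $k$}\}} .
\end{equation}
In the window, a shift of type $i$ has conditional probability $\delta f_0\rho\,\ind_{\{\omega(k)\in Q\}}$. On $\{\Xi\in\mathcal A\}$ these probabilities add up to $Kf_0\rho\sqrt l$. The compensated number of shifts has variance at most $Kf_0\rho\sqrt l$. By Chebyshev's inequality, on $\{\Xi\in\mathcal A\}$ and outside an event of probability $o(1)$, there are at least $\frac12Kf_0\rho\sqrt l$ shifts of each type. Then (\ref{gap}) and Lemma \ref{window} give
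\begin{equation}\label{start}
\Delta(n')\ge\tfrac12e^{-2B}f_0\rho^2K\eta(n')\sqrt l\;\one\ge c_0K\sigma(n')\one,
\end{equation}
with $c_0=e^{-2B}f_0\rho^2/(2B)$.

\emph{3. Amplification.} Let $n_0=n'$, and let $n_{j+1}$ be the first index with $\tau_j:=t_{n_{j+1}}-t_{n_j}\ge T$. Thus $\tau_j\le T+1$. Put
\[
u_j=\min\bigl(r,\ 2^jc_0K\sigma(n')\bigr).
\]
Since $\sigma$ is non increasing, (\ref{eps}) gives
\[
\Pp\bigl(\exists j:\varepsilon(n_j)>u_j/2\bigr)\le\Pp\Bigl(\sup_{k\ge n'}\varepsilon(k)>r/2\Bigr)+\sum_{j\ge0}\frac{C}{4^jK^2}\le o(1)+\frac C{K^2}.
\]
The same bound holds for the errors $\varepsilon'$ of $\omega'$. For the first term use (\ref{contig}). For the second, the inputs after time $n'$ are independent of the past and have density $f$.

Suppose that $\Xi,\Xi'\in\mathcal A$, that (\ref{start}) holds, and that $\varepsilon(n_j),\varepsilon'(n_j)\le u_j/2$ for all $j$. If $\Delta(n_j)\ge u_j\one$, then (\ref{gron}), the monotonicity of $\Phi$ and (\ref{expand}) give
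\[
\Delta(n_{j+1})\ge\Phi_{\tau_j}(\omega(n_j)+u_j\one)-\Phi_{\tau_j}\omega(n_j)-u_j\one\ge2u_j\one\ge u_{j+1}\one .
\]
So $\Delta(n_j)\ge r\one$ for all large $j$. By (\ref{gap}), $\Delta(k)\ge r'\one$ for all large $k$. Then $\limsup\omega'_1\ge\limsup\omega_1+r'$, which is impossible for two sequences in $\mathcal A$.

It follows that $\Pp(\Xi\in\mathcal A,\Xi'\in\mathcal A)\le C/K^2+o(1)$. By (\ref{both}), $\Pp(\Xi\in\mathcal A)\le C/K^2$, and $K$ is arbitrary.
\end{proof}

Part (a) of Theorem \ref{main} follows from Lemma \ref{confine} and Propositions \ref{dicho} and \ref{noexp}. Part (b) follows from (a), Lemma \ref{arcs}(iii) and Theorem \ref{alldim}(a).

\subsubsection{The motion along an arc: proof of Theorem \ref{main}(c)}

The hypothesis gives $\sum\eta(n)^2<\infty$, hence $\eta(n)=O(n^{-1/2})$, so (a) applies. Finitely many of the curves of Lemma \ref{arcs}(i) suffice to describe $\Eq$ near the compact set $\Eq\cap\{\lambda=0\}$. If $L$ is an arc, it therefore contains $\gamma(I)$ for one of these curves and some compact interval $I$ with distinct rational endpoints. Fix $\gamma$ and $I$ with $\gamma(I)\subset\Eq$. We show that $\Pp(\gamma(I)\subset L)=0$. Let $I'$ be the middle third of $I$, and let $Q\subset\Or$ be a compact neighborhood of $\gamma(I)$.

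As is usual near a manifold of equilibria (see \cite{Ka}), we use a coordinate on which the mean field has no first order effect. Let $\nu(\theta)$ be the left null vector of $DF(\gamma(\theta))$ with $\nu\cdot\gamma'=1$. The matrix $DF$ is locally $\beta$-H\"older and the eigenvalue $0$ is simple. So $\gamma'$ and $\nu$ are $\beta$-H\"older on $I$. For $\theta=\theta(y)\in I$ put
\[
d(y)=\|y-\gamma(\theta)\|,\qquad\Psi(y)=\theta+\nu(\theta)\cdot(y-\gamma(\theta)).
\]
Let $\theta=\theta(y)\in I'$, and let $y,z$ be within a small distance $r$ of $\gamma(\theta)$. Then
\begin{equation}\label{psi}
\nu(\theta)\cdot F(z)=O(r^{1+\beta}),\qquad\Psi(z)-\Psi(y)=\nu(\theta)\cdot(z-y)+O(r^{1+\beta}).
\end{equation}
The first relation is Taylor's formula. For the second, put $\theta'=\theta(z)$ and use $\nu(\theta')-\nu(\theta)=O(r^\beta)$ and $\nu(\theta)\cdot(\gamma(\theta')-\gamma(\theta))=\theta'-\theta+O(r^{1+\beta})$.

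As $t\to\infty$, $A_t(\gamma(\theta))$ tends to the projection $u\mapsto(\nu(\theta)\cdot u)\gamma'(\theta)$, uniformly on $I$. The function $d$ is Lipschitz and vanishes on the curve. So we can fix $T\ge1$ such that $d(\Phi_ty)\le d(y)/2$ whenever $t\in[T,T+1]$, $\theta(y)\in I'$ and $d(y)$ is small enough.

Let $n_0=0$, and let $n_{j+1}$ be the first index with $t_{n_{j+1}}-t_{n_j}\ge T$. Write $\theta_j,d_j,\Psi_j$ for the values at $\omega(n_j)$. Put $\varepsilon_j=\varepsilon(n_j)$ and
\[
\zeta_j=\ind_{\{\theta_j\in I'\}}\sum_{k=n_j}^{n_{j+1}-1}\eta(k)\,\nu(\theta_j)\cdot U(k)\,\ind_{\{\omega(k)\in Q\}} .
\]
The series $\sum\zeta_j$ is an $L^2$-bounded martingale, so it converges a.e. Also $\sum\varepsilon_j^{1+\beta}<\infty$ a.e., because (\ref{eps}) and the monotonicity of $\eta$ give
\[
\sum_{j\ge1}\E\,\varepsilon_j^{1+\beta}\le C\sum_{j\ge1}\eta(n_j)^{(1+\beta)/2}\le\frac CT\sum_k\eta(k)^{(3+\beta)/2}.
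\]

Suppose that $\gamma(I)\subset L$. By (a), $L$ is an increasing arc of equilibria. So $d_j\to0$ along the indices with $\theta_j\in I'$, and the displacement of $\omega$ during $[n_j,n_{j+1}]$ tends to zero. For large $j$ with $\theta_j\in I'$, the process stays in $Q$ during this block. By (\ref{gron}) it stays within $C(d_j+\varepsilon_j)$ of $\gamma(\theta_j)$, and $d_{j+1}\le d_j/2+C\varepsilon_j$. Convexity and (\ref{psi}) give
\[
d_{j+1}^{1+\beta}\le\tfrac12d_j^{1+\beta}+C\varepsilon_j^{1+\beta},\qquad
\Psi_{j+1}-\Psi_j=\zeta_j+O\bigl(d_j^{1+\beta}+\varepsilon_j^{1+\beta}\bigr).
\]
If $\theta_j\in I'$ for $j_1\le j\le j_2$, summation yields
\[
|\Psi_{j_2}-\Psi_{j_1}|\le\Bigl|\sum_{j=j_1}^{j_2-1}\zeta_j\Bigr|+Cd_{j_1}^{1+\beta}+C\sum_{j\ge j_1}\varepsilon_j^{1+\beta}.
\]
This tends to zero as $j_1\to\infty$, uniformly in $j_2$. Since $\Psi_j-\theta_j=O(d_j)$, so does $\theta_{j_2}-\theta_{j_1}$. But both ends of $\gamma(I)$ are limit points, so $\theta_j$ crosses $I'$ infinitely often with steps tending to zero. This contradiction proves (c). \qed

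\section{Study of a smooth example}

Here we prove Theorem \ref{main}(d). We take $N=2$ and $\Gamma(1)=0$. Put $m=(y_1+y_2)/2$. Let $p_1(m),p_2(m)$ be the probabilities of $\{\xi<m\}$ and $\{\xi>m\}$, and let $c_1(m),c_2(m)$ be the corresponding conditional means of $\xi$. Then
\[
F_i(y)=p_i(m)(c_i(m)-y_i),\qquad F=-\nabla V,\qquad V(y)=\tfrac12\E\min_i(\xi-y_i)^2 .
\]
The equilibria correspond to the solutions of $c_1+c_2=2m$. For Student's law with two degrees of freedom this identity holds for all $m$ \cite{NBA}. We modify the tails of that law.

\emph{The density.} Let $\phi$ be smooth and even, with $\phi=0$ on $[-1,1]$, $\phi'>0$ on $(1,\infty)$ and $\phi'=1$ on $[2,\infty)$. Put
\[
\psi=e^{-\alpha\phi},\qquad G(x)=\sqrt{x^2+\psi(x)},\qquad f=G''/2 .
\]
Differentiating $G^2$ twice, we find
\[
G^3G''=\psi\Bigl[1+\alpha x\phi'+\tfrac12\alpha^2\phi'^2\bigl(x^2+\tfrac12\psi\bigr)-\tfrac12\alpha\phi''(x^2+\psi)\Bigr].
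\]
Since $\phi''$ has compact support, we can fix $\alpha>0$ so small that this is everywhere positive. As $G'(\pm\infty)=\pm1$, $f$ is a smooth, even, positive density. We have $f(x)\sim ce^{-\alpha|x|}/|x|$ at infinity, so (\ref{tail}) holds with $\kappa=\alpha/2$.

The functions $G(m)$ and $\E|\xi-m|$ have the same second derivative, and both are $|m|+o(1)$ at infinity. So they coincide. It follows that $c_1=m-(G+m)/(1+G')$ and $c_2=m+(G-m)/(1-G')$, whence
\begin{equation}\label{mid}
c_1+c_2-2m=\frac{\psi'(m)}{1-G'(m)^2}.
\end{equation}
Thus $\Eq$ is the arc $\{(c_1(m),c_2(m)):|m|\le1\}$. In particular no equilibrium is asymptotically stable.

\emph{Failure of convergence.} If $\sum\eta(n)^2<\infty$, part (c) with $\beta=1$ gives convergence. Let $\sum\eta(n)^2=\infty$. By Theorem \ref{alldim}(a) we may assume (\ref{log}), and then by part (a) a limit must belong to $\Eq$. Since $\Eq$ is compact, it suffices to find for each $e\in\Eq$ a neighborhood in which the process a.e.\ does not stay forever.

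By symmetry let $m(e)\le0$, so that (\ref{mid}) is non negative near $e$. Put
\[
\Psi(y)=\sum_{i=1}^2\Bigl(\frac{y_i-c_i(m)}{p_i(m)}+\int_0^m\frac{c_i'(u)}{p_i(u)}\,du\Bigr)-K_1V(y).
\]
Near $e$ we have $\nabla\Psi=(1/p_1,1/p_2)+O(|F|)+K_1F$, with an error term independent of $K_1$. Therefore
\[
\nabla\Psi\cdot F=c_1+c_2-2m+O(|F|^2)+K_1|F|^2\ge0
\]
near $e$, once $K_1$ is large. Since $\nabla\Psi(e)\gg0$, we also have $\E(\nabla\Psi(e)\cdot H(e,\xi))^2>0$.

Let $W$ be smooth, with compact support, and equal to $\exp(K_2\Psi)$ near $e$. There
\[
\E[H\cdot D^2W\,H]=K_2W\bigl(K_2\,\E(\nabla\Psi\cdot H)^2+\E[H\cdot D^2\Psi\,H]\bigr).
\]
For large $K_2$ this is bounded below by a positive constant on a neighborhood $\mathcal U$ of $e$, on which also $\nabla W\cdot F\ge0$. As $\E|\xi|^3<\infty$, Taylor's formula gives, for large $k$,
\[
\E\bigl(W(\omega(k+1))-W(\omega(k))\,|\,\mathcal F_k\bigr)\ge c\,\eta(k)^2\quad\text{on }\{\omega(k)\in\mathcal U\}.
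\]
Let $n$ be large and let $\tau$ be the first $k\ge n$ with $\omega(k)\notin\mathcal U$. Summing, we get $c\sum_{k\ge n}\eta(k)^2\,\Pp(\tau>k)\le2\sup|W|$. Hence $\Pp(\tau=\infty)=0$, which proves (d). \qed

\section{Application to gaussian data}

The logarithms of the expression levels analyzed in \cite{BCT} are modeled as gaussian, and several groups of genes lead to a finite mixture of gaussian laws. For a gaussian law, the excess over $t$, given that $t$ is exceeded, decreases stochastically in $t$. So (\ref{tail}) holds for every $\kappa$. This condition is preserved by finite mixtures, whose densities are positive and analytic.

Theorem \ref{main}(b) therefore applies to every finite gaussian mixture, without truncation and whatever the number of modes. It decides the following learning parameters considered in \cite{BCT}, each taken from an index after which (\ref{gain}) holds.
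\begin{enumerate}
\item For $\eta(n)=n^{-\alpha}$ with $0<\alpha\le1$, and for $\eta(n)=\sqrt{6\log n}/(\sqrt n+1)$, an ordered network converges a.e.
\item For $\eta(n)=1/\log n$ and $\eta(n)=1/\sqrt{\log n}$, it converges with probability zero.
\end{enumerate}

\section{Conclusion}

An ordered one dimensional Kohonen network needs neither a Lyapunov condition nor unimodal data in order to converge. The exact requirement on the learning parameter is $\eta(n)\log n\to0$ for each analytic density, and $\sum\eta(n)^2<\infty$ for the class of locally Lipschitz densities. The difference comes from arcs of equilibria, along which the weights can wander.

Our results concern the phase after ordering, and do not assert that ordering takes place. In higher dimension we have found the exact condition on $\eta(n)$ but have kept the hypothesis on $g$. We do not know whether the exponent $(3+\beta)/2$ is optimal for $\beta<1$.

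\end{document}
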